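# Minimum Update Rate for Delay-Independent Secondary Frequency Control: A Sharp Law for Linear Poisson Block Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a control center must update its set points when a primal-dual frequency controller acts through scattering channels, as in the recent design of Liu, Yang and Lei. We study the loop linearized at an optimum where no generation limit binds, with wave filters of small time constant $\zeta$. Mean-square stability is required for all constant delays, which may differ between generator links. If the set points are updated instantaneously on independent Poisson clocks, every linear rule that converges to the given controller needs at least
$$(1-o(1))\,\frac{8\log^2(1/\zeta)}{9\pi^2\eta\tau_i}$$
updates per unit time at generator $i$ as $\zeta\to0$. Here $\eta$ is the channel impedance and $\tau_i$ is the controller time constant. The bound is sharp, including its constant, on every network. A rule with two gradient evaluations per update attains it asymptotically within a factor of five. In contrast, plain block increments need a rate of order at least $\zeta^{-1/2}$, and convergent linear rules that sample periodically need order at least $\zeta^{-2/3}$.

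## 1. Introduction

A centralized secondary frequency controller must tolerate communication delays and run with limited computation. Liu, Yang and Lei [1] treat both requirements. They connect an augmented primal-dual controller to the grid through scattering channels, implement it by randomized block-coordinate (RBC) updates, and add first-order wave filters to absorb the fast signals that these updates create. Their convergence theorem concerns fixed delays and a sufficiently small, unspecified step. It does not say how many updates are needed to keep the main benefit of scattering, which is stability without knowledge of the delays.

The difficulty is that updates echo. A jump of a set point launches a wave whose energy density at frequency $\nu$ is of order $\nu^{-2}$. On each round trip, the plant and the optimizer absorb a fraction of order $\nu^{-2}$, and a filter with time constant $\zeta$ absorbs a fraction of order $\zeta^2\nu^2$. The remainder returns to the optimizer and causes further jumps. The required update rate therefore grows as the channel approaches the lossless one. We determine the slowest possible growth for linear rules on Poisson clocks.

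Three lines of earlier work are relevant. First, scattering and wave filtering come from teleoperation [2,3]. Scattering gives delay-independent stability in distributed optimization [4] and frequency control [5], and its decay-rate limits are known for PI control of first-order plants [6]. The controllers in [4–6] run in continuous time. Second, sampling can destroy passivity [7], which has motivated passivity-preserving discretizations [8]. Polynomial stability survives fast sampling for a class of Riesz-spectral systems [9], but that result concerns one fixed system. Third, mean-square stability under multiplicative noise is governed by an $H_2$ norm [10], and sharp signal-to-noise limits are known for unstable plants with a given delay [11]. Those limits are caused by unstable poles, which our plant does not have. We know of no earlier sharp bound on the update rate of a scattering loop.

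The contributions are as follows. First, we prove the lower bound stated in the abstract. It allows arbitrary gains, auxiliary states, fading memory and random coefficients. Second, we construct rules that attain it and give exponential mean-square convergence for all constant delays. Finally, we show that the required rate is polynomial in $1/\zeta$ if either the increments or the periodic sampling of [1] are retained. Changing both gives an exponential reduction in the required rate.

Several ideas are borrowed. Poisson sampling as a remedy for aliasing is due to Shapiro and Silverman [12]. Our two-sample increment is a randomized-lag form of Popov's optimistic step [13]. The filter that attains the sharp constant has the form of the wideband Debye model of a lossy capacitor [14]. The lower bound uses a contour integral in the tradition of Bode and Fano [15].

Section 2 collects notation, and Section 3 formulates the problem. Section 4 proves the lower bound, and Section 5 gives the matching construction. Section 6 treats periodic sampling, and Section 7 concludes.

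## 2. Notations and preliminaries

### 2.1 Mathematical notation

We write $\mathrm j$ for the imaginary unit, $\mathbb C_+=\{\operatorname{Re}s>0\}$, and $\operatorname{He}X=(X+X^*)/2$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^2(0,\infty)$ norm is $\|\cdot\|_2$. Hats denote Laplace transforms, and $\mathbf e_i$ is a coordinate vector.

Limits are taken as $\zeta\to0$, with the network, the continuous-time controller and $\eta$ fixed. Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ do not depend on $\zeta$ or on the delays.

### 2.2 Preliminaries

We use the theorems of Plancherel, Paley–Wiener, Vitali, Rouché and Hurwitz, and the following consequence of the Herglotz representation [16, Ch. I].

**Lemma 2.1 (Poisson inequality).** *If $\varphi$ is analytic in $\mathbb C_+$ and $\operatorname{Re}\varphi\ge0$, then for every $\sigma>0$,*
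$$\frac1\pi\int_{\mathbb R}\frac{\sigma\operatorname{Re}\varphi(\mathrm j\nu)}{\sigma^2+\nu^2}\,d\nu\le\operatorname{Re}\varphi(\sigma).$$

## 3. Problem Formulation

### 3.1 Plant and optimizer

All variables are deviations from an optimal operating point. The plant is the swing model
$$\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+Gp.$$
Here $M,D\succ0$ are diagonal, $L$ is the Laplacian of a connected network, and $G$ selects the buses of the $n_g$ controllable generators.

**Assumption 3.1.** The dispatch cost $J$ is twice continuously differentiable and strongly convex. At the chosen KKT point, strict complementarity holds and no generation limit binds.

Line limits may bind. Let $x=\operatorname{col}(u,\phi)$ collect the set points and virtual angles, with one angle fixed as the reference. Let $\mu$ collect the multipliers of the equality constraints and the active line limits. With $z=\operatorname{col}(x,\mu)$, the linearized controller of [1] is
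$$\dot z=f:=-\tau^{-1}(\Xi z+Uy),\qquad u=U^\top z,\qquad \Xi=\begin{bmatrix}H&E^\top\\-E&0\end{bmatrix}.\tag{1}$$
The signal $y$ is the decoded measurement, and $U$ selects the first $n_g$ coordinates. The matrix $\tau\succ0$ is diagonal, with entry $\tau_i$ at $u_i$. The matrix $E$ is the constraint Jacobian, and $H$ is the Hessian of the augmented Lagrangian:
$$x^\top Hx=u^\top\nabla^2J\,u+\kappa|Gu-L\phi|^2,\qquad\kappa>0.$$
Thus $H\succ0$. No rank condition on $E$ is needed.

### 3.2 Filtered scattering interface

Up to a common factor, the optimizer sends the wave $b=u+\eta y$ and receives $a=u-\eta y$. The plant receives $p+\eta G^\top\omega$ and returns $p-\eta G^\top\omega$. Its reflection matrix is
$$R_p=(I-\eta Y_p)(I+\eta Y_p)^{-1},\qquad Y_p(s)=G^\top(Ms+D+L/s)^{-1}G.$$
Since $\operatorname{He}(Ms+D+L/s)\succeq D$, the function $Y_p$ is bounded and positive real on $\overline{\mathbb C}_+$, and $\operatorname{He}Y_p(\mathrm j)\succ0$. Hence $\|R_p\|\le1$ there, $\|R_p(\mathrm j)\|<1$, and $I+R_p(0)$ is invertible. Moreover,
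$$R_p(s)=I-2\eta G^\top M^{-1}G/s+O(|s|^{-2}).\tag{2}$$

Link $i$ has constant downlink and uplink delays $d_{u,i},d_{\omega,i}\ge0$. With the wave filters of [1], the waves satisfy $\hat a=P\hat b$, where
$$P=F\operatorname{diag}(e^{-sd_{\omega,i}})\,R_p\operatorname{diag}(e^{-sd_{u,i}}),\qquad F(s)=\frac1{(1+\zeta_us)(1+\zeta_\omega s)},$$
and $\zeta_u,\zeta_\omega>0$. Define
$$\zeta=(\zeta_u^2+\zeta_\omega^2)^{1/2},\qquad\nu_c=\zeta^{-2/3},\qquad\ell=\log\nu_c,$$
and the critical rates
$$\lambda_i^\star=\frac{2\ell^2}{\pi^2\eta\tau_i}=\frac{8\log^2(1/\zeta)}{9\pi^2\eta\tau_i}.\tag{3}$$

Eliminating the waves gives $\hat y=K\hat u$, with $K=\eta^{-1}(I-P)(I+P)^{-1}$ and $\operatorname{He}K\succeq0$ on $\overline{\mathbb C}_+$. The matrix $I+P$ is invertible there, because $\|P(s)\|<1$ for $s\ne0$ and $P(0)=R_p(0)$. For fixed filters and delays, $P$ also decays like $|s|^{-2}$. Thus $K$ is bounded and analytic on a larger half-plane, and the plant and channel form an exponentially stable system from $u$ to $(y,p,\omega)$. Their initial data only add exponentially decaying terms.

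### 3.3 Poisson update rules

The rules below may have any finite number of states. We still write $z$ for the state, whose first $n_g$ coordinates are $u$. Set $v=\operatorname{col}(z,y)$, with $v=0$ at negative times.

**Definition 3.1 (Linear Poisson rule).** The state is divided into blocks, and each $u_i$ is a block of its own. Block $\beta$ is constant between the ticks of an independent Poisson clock of rate $\lambda_\beta$. At a tick it jumps by
$$\Delta z_\beta(t)=\lambda_\beta^{-1}\int_{[0,\infty)}\mathsf k_\beta(d\xi)\,v\big((t-\xi)^-\big).$$
The real matrix-valued measure $\mathsf k_\beta$ is drawn independently at each tick from a fixed law, and $\mathbb E\big(\int e^{c'\xi}|\mathsf k_\beta|(d\xi)\big)^2<\infty$ for some $c'>0$. The rule may depend on the network and on the filters, but not on the delays.

The *plain rule* $\Delta z_\beta=f_\beta/\lambda_\beta$ uses the RBC increment of [1]. A step size $\varepsilon$ and block probabilities $p_\beta$ correspond to $\lambda_\beta=p_\beta/\varepsilon$.

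Each tick multiplies $1+\sup|z|$ by at most an independent square-integrable factor, so second moments are finite on bounded intervals. Compensating the jumps gives
$$dz=g\,dt+dm,\qquad g_\beta=(\mathbb E\mathsf k_\beta)*v.$$
The martingales $m_\beta$ are mutually orthogonal and have the same jumps as $z_\beta$. With $\mathsf k_\beta$ denoting an independent copy, Jensen's inequality gives
$$\mathbb E\sum_{0<t'\le t}|\Delta z_\beta(t')|^2=\frac1{\lambda_\beta}\mathbb E\int_0^t|\mathsf k_\beta*v|^2\ge\frac1{\lambda_\beta}\mathbb E\int_0^t|g_\beta|^2.\tag{4}$$
We call the system with $m=0$ the *mean loop*. By linearity, each closed-loop signal equals its mean plus convolutions of the $dm_\beta$ with the jump responses of the mean loop.

Now substitute $y=(u-a)/\eta$ in $\dot z=g$ and regard $a$ as an input. This defines the *open-link transfer matrix* $A$ from $a$ to $u$, which is meromorphic in $\mathbb C_+$. For the controller (1) it is
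$$A^0(s)=\eta^{-1}U^\top(s\tau+\Xi+UU^\top/\eta)^{-1}U,\qquad A^0_{ii}(s)=\frac1{\eta\tau_is}+O(|s|^{-2}),\tag{5}$$
which is analytic in $\mathbb C_+$.

**Definition 3.2 (Consistency and stability).** A family of rules is *consistent* if $A(\sigma)\to A^0(\sigma)$ as $\zeta\to0$ for all sufficiently large real $\sigma$. A rule is *stable for all delays* if $\mathbb E\int_0^\infty|u|^2<\infty$ for every choice of delays and every $z(0)$, with the plant and channel initially at rest.

**Remark 3.1.** Consistency says that the rule implements (1). It excludes ignoring $y$, lowering the gains, or adding a fixed proportional term. As in [1], computation takes no time. In [1] all links share the same delays. Our construction covers that case. Our lower bounds vary the delays separately, so for common delays they are proved only when $n_g=1$.

## 4. Lower Bound on the Update Rate

### 4.1 An inequality for the echoes

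Fix a generator $i$. In this section, $A$ and $A^0$ stand for their $(i,i)$ entries. Put
$$\rho=(R_p)_{ii},\qquad P_i=F\rho,\qquad\delta=\tfrac14\big(|P_i|^{-2}-1\big)\ge0.$$
The function $\delta$ measures the loss outside the optimizer.

**Lemma 4.1 (Echo inequality).** *Suppose that a linear Poisson rule is stable for all delays and that $A\not\equiv0$. Then $|P_i(2A-1)|\le1$ on $\mathbb C_+$. On every line $s=\sigma+\mathrm j\nu$ with $\sigma>0$, one has $\delta+\operatorname{Re}A>0$ almost everywhere, and*
$$\frac1{2\pi}\int_{\mathbb R}\frac{|A|^2}{\delta+\operatorname{Re}A}\,d\nu\le\lambda_i.\tag{6}$$

*Proof.* Start from $z(0)=\mathbf e_i$ and set $Q=\mathbb E\sum_{t>0}|\Delta u_i|^2$. The value of $u_i$ after one tick is its value before the next, so $Q\le4\lambda_i\mathbb E\int u_i^2<\infty$.

Let $T$ be the response of $g_i$ in the mean loop to a unit jump of $u_i$. Inequality (4), orthogonality and the martingale isometry give
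$$\lambda_iQ\ge\mathbb E\int_0^\infty g_i^2\ge(1+Q)\|T\|_2^2.$$
Hence $\|T\|_2^2\le\lambda_i$ for all delays.

Let all delays of the other links tend to infinity. On any bounded time interval, $T$ eventually equals the response with $P$ replaced by $e^{-sh}P_i\mathbf e_i\mathbf e_i^\top$, where $h=d_{u,i}+d_{\omega,i}$. The bound therefore holds for this single-link loop as well.

Let $S(s)/s$ be the open-link response of $u_i$ to its own unit jump. Then $S$ is meromorphic in $\mathbb C_+$, and $S(\sigma)\to1$ as $\sigma\to\infty$. The single-link loop satisfies
$$\hat u_i=A\hat a_i+S/s,\qquad\hat a_i=e^{-sh}P_i(2\hat u_i-\hat a_i),\qquad\hat T=s\hat u_i-1.$$
Put $\Lambda=P_i(2A-1)$. Expanding for large $\operatorname{Re}s$ gives $T(t)=\sum_{n\ge0}T_n(t-nh)$. The causal, locally square-integrable functions $T_n$ do not depend on $h$, and
$$\hat T_0=S-1,\qquad\hat T_n=2ASP_i\Lambda^{n-1}\quad(n\ge1).$$

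We claim that $\sum_n\|T_n\|_2^2\le\lambda_i$. Suppose that $T_0,\dots,T_{n-1}\in L^2$, and fix $t_1>0$. For each $k\le n$, the function $T(kh+\cdot)$ tends to $T_k$ in $L^2(0,t_1)$ as $h\to\infty$. The windows $[kh,kh+t_1]$ are disjoint for $h>t_1$, so $\sum_{k\le n}\int_0^{t_1}T_k^2\le\lambda_i$. Letting $t_1\to\infty$ proves the claim by induction.

In particular, $\hat T_n(s)$ is bounded in $n$ for each $s\in\mathbb C_+$. Since $ASP_i\not\equiv0$, this forces $|\Lambda|\le1$ off a discrete set, and hence throughout $\mathbb C_+$. Plancherel's theorem on $\operatorname{Re}s=\sigma$ shows that $|\Lambda|<1$ almost everywhere there, and that
$$\frac1{2\pi}\int\big(|S-1|^2+\Gamma|S|^2\big)d\nu\le\lambda_i,\qquad\Gamma=\frac{4|AP_i|^2}{1-|\Lambda|^2}=\frac{|A|^2}{\delta+\operatorname{Re}A-|A|^2}.$$
The minimum of the integrand over $S\in\mathbb C$ is $\Gamma/(1+\Gamma)=|A|^2/(\delta+\operatorname{Re}A)$. ∎

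For the rest of the section, fix $\sigma\ge2$ such that $|\rho|\ge1/2$ on $\operatorname{Re}s\ge\sigma-1$. On the line $\operatorname{Re}s=\sigma$ we have $\operatorname{Re}(1/s)=\sigma/|s|^2$, so (2) gives $|\rho|^{-2}=1+O(|s|^{-2})$. Expanding $|F|^{-2}$ and using $2\zeta\le|s|^{-2}+\zeta^2|s|^2$ yields
$$\delta\le C\big(|s|^{-2}+\zeta^2|s|^2+\zeta^4|s|^4\big)\qquad(\operatorname{Re}s=\sigma).\tag{7}$$

**Proposition 4.1 (Plain increments).** *For small $\zeta$, if the plain rule is stable for all delays, then $\lambda_i\ge c\,\zeta^{-1/2}$ for every generator $i$.*

*Proof.* Here $A=A^0$. By (5) and (7), there is a constant $\nu_0$ such that $|A|^2\ge c\nu^{-2}$ and $\delta+\operatorname{Re}A\le C\nu^{-2}$ for $\nu_0\le\nu\le\zeta^{-1/2}$. Apply (6). ∎

### 4.2 The bound for all consistent rules

A rule can decrease the integrand in (6) by increasing $\operatorname{Re}A$, that is, by absorbing more of the incoming wave. Causality limits this absorption. To use causality, we bound the integrand below by an expression that is affine in $A$.

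**Lemma 4.2 (Affine minorant).** *Let $A,\psi\in\mathbb C$ and $\delta\ge0$, with $\delta+\operatorname{Re}A>0$ and $|\operatorname{Im}\psi|\le1$. Then*
$$\frac{|A|^2}{\delta+\operatorname{Re}A}\ge-\operatorname{Re}(\psi^2A)-|\psi|^2\delta.$$

*Proof.* Write $\psi=X+\mathrm jY$ and $\Sigma=\delta+\operatorname{Re}A$. We have
$$2XY\operatorname{Im}A\le X^2\Sigma+\frac{Y^2(\operatorname{Im}A)^2}{\Sigma},\qquad\operatorname{Re}A\le\frac{(\operatorname{Re}A)^2}{\Sigma}+\delta.$$
Therefore
$$-\operatorname{Re}(\psi^2A)=(Y^2-X^2)\operatorname{Re}A+2XY\operatorname{Im}A\le Y^2|A|^2/\Sigma+(X^2+Y^2)\delta,$$
and $Y^2\le1$. ∎

**Theorem 4.1 (Necessary update rate).** *Under Assumption 3.1, every consistent family of linear Poisson rules that are stable for all delays satisfies*
$$\liminf_{\zeta\to0}\ \lambda_i/\lambda_i^\star\ge1\qquad(i=1,\dots,n_g).$$

*Proof.* Consistency implies $A\not\equiv0$ for small $\zeta$. Lemma 4.1 then gives
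$$|2A-1|\le2(1+\zeta|s|)^2\qquad(\operatorname{Re}s>\sigma-1).\tag{8}$$
Thus $A$ is analytic there, and Vitali's theorem shows that $A\to A^0$ locally uniformly.

Consider the test function
$$\psi(s)=\frac2\pi\Big[\log\Big(1+\frac{\nu_c}s\Big)-\chi-\frac{\chi^2}2\Big]=\frac2\pi\sum_{k\ge3}\frac{\chi^k}k,\qquad\chi=\frac{\nu_c}{s+\nu_c}.$$
For $s\in\mathbb C_+$ with $\operatorname{Im}s\ge0$, the logarithm has imaginary part in $(-\pi/2,0]$. Also $|\chi|<1$ and $\arg\chi\in(-\pi/2,0]$, so $-\operatorname{Im}(\chi+\chi^2/2)\in[0,3/2]$. By conjugate symmetry, $|\operatorname{Im}\psi|\le1$ on $\mathbb C_+$.

Furthermore, $|\psi|\le C\log(4\nu_c/|s|)$ for $|s|\le2\nu_c$, and $|\psi|\le C(\nu_c/|s|)^3$ for $|s|\ge2\nu_c$. Fix $\nu_0\ge1$. Since $\zeta^2\nu_c^3=1$, inequality (7) gives, on $\operatorname{Re}s=\sigma$,
$$\int_{|\nu|>\nu_0}|\psi|^2\delta\,d\nu\le C\Big(\frac{\ell^2}{\nu_0}+\zeta^2\nu_c^3+\zeta^4\nu_c^5\Big)\le C\Big(\frac{\ell^2}{\nu_0}+1\Big).$$

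By (8), for fixed $\zeta$ the function $\psi^2A$ is analytic on $\operatorname{Re}s\ge\sigma$ and decays like $|s|^{-4}$. Its integral along the line is therefore zero. Applying (6), and Lemma 4.2 on $|\nu|>\nu_0$, we obtain
$$2\pi\lambda_i\ge\int_{|\nu|\le\nu_0}\operatorname{Re}(\psi^2A)\,d\nu-C\Big(\frac{\ell^2}{\nu_0}+1\Big).$$
On this bounded segment, $\psi/\ell\to2/\pi$ and $A\to A^0$ uniformly. Hence
$$\liminf_{\zeta\to0}\frac{2\pi\lambda_i}{\ell^2}\ge\frac4{\pi^2}\int_{-\nu_0}^{\nu_0}\operatorname{Re}A^0(\sigma+\mathrm j\nu)\,d\nu-\frac C{\nu_0}.$$
By (5) and Cauchy's theorem, $A^0-1/(\eta\tau_is)$ integrates to zero along the line. Thus $\int_{\mathbb R}\operatorname{Re}A^0\,d\nu=\pi/(\eta\tau_i)$. Letting $\nu_0\to\infty$ gives the constant in (3). ∎

## 5. Rules That Attain the Bound

### 5.1 Rule design

Keep the state of (1), with any partition of the coordinates outside $u$. Update those blocks by the plain rule, and update the set points by
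$$\Delta u_i(t)=\lambda_i^{-1}(\mathsf w*f_i)(t^-),$$
where $\mathsf w$ is a scalar measure. Write $W=\mathbb E\hat{\mathsf w}$ and $V(\nu)=\mathbb E|\hat{\mathsf w}(\mathrm j\nu)|^2$. Both choices of $\mathsf w$ below are built from
$$q(s)=\frac1\ell\int_1^{\nu_c}\frac{dr}{s+r}.$$

**Two-sample rule.** At each tick, draw $r\in[1,\nu_c]$ with density $1/(\ell r)$, and then an exponential lag $\xi$ of rate $r$. Set
$$\Delta u_i(t)=\lambda_i^{-1}\big[2f_i(t^-)-f_i((t-\xi)^-)\big].$$
Since $\mathbb Ee^{-s\xi}=q(s)$, we have $W=2-q$. For this rule put $\gamma=1/5$.

**Filtered rule.** Fix $\gamma\in(0,1)$ and take the deterministic measure with transform
$$W=(1-\gamma+\gamma q)^{-1}.$$
On $\operatorname{Re}s\ge-1/2$ we have $\operatorname{Re}q\ge0$, so $W-(1-\gamma)^{-1}$ is analytic there and decays like $1/|s|$. By the Paley–Wiener theorem, $\mathsf w$ has the exponential moment required in Definition 3.1.

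Both rules are consistent, because $q(s)\to1$ for each fixed $s\in\mathbb C_+$. From now on, constants may depend on $\gamma$.

**Lemma 5.1 (Broadband dissipation).** *For either rule, $c\le|W|\le C$ on $\overline{\mathbb C}_+$, $V\le C$, and $\operatorname{Re}(s/W)>0$ on $\mathbb C_+$. For $s=\mathrm j\nu$ with $\nu>0$,*
$$|W|^2\operatorname{Re}\frac sW\ge\gamma V\alpha,\qquad\alpha(\nu):=\operatorname{Re}(sq)=\frac\nu\ell\Big(\arctan\frac{\nu_c}\nu-\arctan\frac1\nu\Big).\tag{9}$$

*Proof.* The bounds on $W$ follow from $|q|\le1$ and $\operatorname{Re}q\ge0$. For the two-sample rule,
$$\frac Ws=\frac1s+\frac1\ell\int_1^{\nu_c}\frac{dr}{r(s+r)}$$
has positive real part in $\mathbb C_+$. On the axis, $|W|^2\operatorname{Re}(s/W)=\alpha$ and $V=5-4\operatorname{Re}q\le5$.

For the filtered rule, $s/W=(1-\gamma)s+\gamma sq$ has positive real part in $\mathbb C_+$. On the axis its real part is $\gamma\alpha$, and $V=|W|^2$. ∎

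### 5.2 Response to a single jump

Split $f=\operatorname{col}(f_u,f_o)$ into set-point and other coordinates, and put $|f_u|_\tau^2=\sum_{i\le n_g}\tau_i|f_i|^2$.

**Lemma 5.2 (Delay-uniform jump estimate).** *Let the mean loop of either rule start from a coordinate vector $z(0)=w$, with the plant and channel at rest. Estimates (i) and (ii) hold uniformly in the delays.*

*(i) If $w$ is a set-point coordinate, then $\|f_o\|_2^2\le C$ and*
$$\frac1{2\pi}\int_{\mathbb R}V|\hat f_u(\mathrm j\nu)|_\tau^2\,d\nu\le(1+o(1))\frac{2\ell^2}{\pi^2\eta\gamma}.$$

*(ii) If $w$ is any other coordinate, then $\|f\|_2^2\le C$.*

*Moreover, $x$ and $f$ are square integrable with a weight $e^{c't}$, where $c'>0$ may depend on the filters and delays.*

*Proof.* **Step 1: bounded frequencies.** Put $\mathcal W=\operatorname{diag}(WI_{n_g},I)$. The mean loop satisfies $s\hat z-w=\mathcal W\hat f$, that is,
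$$(s\tau\mathcal W^{-1}+\Xi+UKU^\top)\hat z=\tau\mathcal W^{-1}w.\tag{10}$$
The matrix on the left has positive definite Hermitian part in $\mathbb C_+$. Hence $\hat z$ is analytic there, and
$$\hat x^*H\hat x\le\operatorname{Re}(\hat z^*\tau\mathcal W^{-1}w).$$
If $w$ is a coordinate of $x$, this gives $|\hat x|\le C$.

If $w$ is a multiplier coordinate, the right side is $\operatorname{Re}\varphi$, where $\varphi=w^\top\tau\hat z$. By (10), $\sigma\varphi(\sigma)\to w^\top\tau w$ as $\sigma\to\infty$. Multiplying the inequality of Lemma 2.1 by $\sigma$ and letting $\sigma\to\infty$ gives $\int|\hat x|^2d\nu\le C$.

In both cases, the multiplier rows of $\hat f$ are bounded by $C|\hat x|$, and the remaining rows by $C(1+|s||\hat x|)$. Therefore, for every fixed $\bar\nu$,
$$\int_{|\nu|\le\bar\nu}\big(|\hat x|^2+|\hat f|^2\big)d\nu\le C(\bar\nu).\tag{11}$$

**Step 2: energy of the echoes.** Let $Z=s\tau\mathcal W^{-1}+\Xi+UU^\top/\eta$. Split $\hat z=z^d+z^e$ into the direct response $z^d=Z^{-1}\tau\mathcal W^{-1}w$ and the echo $z^e=Z^{-1}U\hat a/\eta$. Correspondingly, $\hat f=f^d+f^e$ with $f^e=s\mathcal W^{-1}z^e$.

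There is a constant $\nu_1\ge1$ such that, for $s\in\overline{\mathbb C}_+$ with $|s|\ge\nu_1$,
$$z^d=\frac ws+O(|s|^{-2}),\qquad f^d=O(|s|^{-1}),\qquad|f^e|\le C|\hat a|,\qquad|f_o^e|+|z^e|\le C|x^e|.\tag{12}$$
The first three bounds follow from a Neumann series for $Z^{-1}$. The last follows from the rows of $Zz^e=U\hat a/\eta$ outside $u$.

Put $R=2A-I$, where $A=U^\top Z^{-1}U/\eta$. Multiplying $Zz^e=U\hat a/\eta$ by $z^{e*}$ gives, for any vector $\hat a$,
$$|\hat a|^2-|R\hat a|^2=4\eta\operatorname{Re}\big[z^{e*}(s\tau\mathcal W^{-1}+\Xi)z^e\big].\tag{13}$$
Thus $\|R\|\le1$. The function $N=(I+RP)(I-RP)^{-1}$ is therefore analytic in $\mathbb C_+$, with $\operatorname{He}N\succeq0$. Write $\mathcal N(\nu)=\operatorname{He}N(\mathrm j\nu)$.

Since $\hat b=R\hat a+2u^d$ and $\hat a=P\hat b$, on the axis we have
$$4u^{d*}\mathcal Nu^d=|\hat b|^2-|R\hat a|^2.$$
The filters give $|\hat b|^2-|\hat a|^2\ge\zeta^2\nu^2|\hat a|^2$. Add (13), and use (9) and $u^e=Wf_u^e/s$. For $\nu\ge\nu_1$ this yields
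$$\eta\gamma\alpha V|f_u^e|_\tau^2+\eta\nu^2x^{e*}Hx^e+\tfrac14\zeta^2\nu^4|\hat a|^2\le\nu^2u^{d*}\mathcal Nu^d.\tag{14}$$
By (12), the right side is at most $\mathcal N_{kk}+C\nu^{-1}\operatorname{tr}\mathcal N$ if $w$ is the coordinate $u_k$. In case (ii) it is at most $C\nu^{-2}\operatorname{tr}\mathcal N$.

**Step 3: averaging over the resonances.** For large real $\sigma$, we have $R(\sigma)=-I+O(1/\sigma)$ and $R_p(\sigma)=I+O(1/\sigma)$. Hence $-RP$ is within $O(1/\sigma)$ of a diagonal matrix with entries in $[0,1]$, whatever the delays. After increasing $\nu_1$, we obtain $N_{kk}(\sigma)\le1+C/\sigma$ for $\sigma\ge\nu_1$. Since $\mathcal N_{kk}$ is even, Lemma 2.1 gives
$$\frac2\pi\int_0^\infty\frac{\sigma\,\mathcal N_{kk}}{\sigma^2+\nu^2}\,d\nu\le1+\frac C\sigma\qquad(\sigma\ge\nu_1).\tag{15}$$
In particular, $\int_0^\sigma\operatorname{tr}\mathcal N\le C\sigma$. Summing over dyadic intervals gives
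$$\int_\sigma^\infty\frac{\operatorname{tr}\mathcal N}{\nu^2}\,d\nu\le\frac C\sigma,\qquad\int_\sigma^\infty\frac{\operatorname{tr}\mathcal N}{\nu^4}\,d\nu\le\frac C{\sigma^3}.\tag{16}$$
Integrating (15) against $d\sigma/\sigma$ over $[\nu_1,\nu_c]$ gives
$$\frac2\pi\int_0^\infty\mathcal N_{kk}\Big(\arctan\frac{\nu_c}\nu-\arctan\frac{\nu_1}\nu\Big)\frac{d\nu}\nu\le\ell+C.$$
Fix a large constant $\nu_2>\nu_1$ and let $\mathcal I=[\nu_2,\nu_c/\nu_2]$. On $\mathcal I$, this bracket and the one in (9) are both at least $\pi/2-C/\nu_2$. Hence
$$\int_{\mathcal I}\mathcal N_{kk}\frac{d\nu}\nu\le\Big(1+\frac C{\nu_2}\Big)(\ell+C),\qquad\frac1{\alpha(\nu)}\le\Big(1+\frac C{\nu_2}\Big)\frac{2\ell}{\pi\nu}\quad(\nu\in\mathcal I).\tag{17}$$

**Step 4: conclusion.** In case (ii), (12) and the second term of (14) give
$$|f^e|^2\le C\nu^2|x^e|^2\le C\nu^{-2}\operatorname{tr}\mathcal N.$$
In case (i), they give $|f_o^e|^2\le C\nu^{-2}\operatorname{tr}\mathcal N$. Together with (11), (16) and $f^d=O(1/\nu)$, this proves both bounds by $C$.

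For the remaining estimate, the first term of (14), with (16) and (17), gives
$$\int_{\mathcal I}V|f_u^e|_\tau^2\,d\nu\le\Big(1+\frac C{\nu_2}\Big)\frac{2\ell(\ell+C)}{\pi\eta\gamma}.$$
Above $\mathcal I$, use $|f^e|\le C|\hat a|$, the third term of (14), and (16). That part of the integral is at most $C\zeta^{-2}(\nu_2/\nu_c)^3=C\nu_2^3$. The frequencies below $\nu_2$ and the term $f^d$ have norms bounded independently of $\zeta$ and the delays. Include the negative frequencies, divide by $2\pi\ell^2$, and let first $\zeta\to0$ and then $\nu_2\to\infty$. This proves (i).

Finally, fix the filters and delays. By (10), $\hat x$ and $\hat f$ are meromorphic on a half-plane containing $\overline{\mathbb C}_+$ in its interior, and they decay there like $1/|s|$. They have no poles in $\mathbb C_+$, and by (11) none on the axis. They are therefore analytic on some half-plane $\operatorname{Re}s>-c'$. The Paley–Wiener theorem gives the last assertion. ∎

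### 5.3 Mean-square stability

**Theorem 5.1 (Sufficient update rate).** *Under Assumption 3.1, consider either rule of Section 5.1 and fix $c_1>1/\gamma$. There are $\lambda_0,\zeta_0>0$, independent of the delays, with the following property. Suppose that $\zeta<\zeta_0$, that $\lambda_i\ge c_1\lambda_i^\star$ for every generator, and that $\lambda_\beta\ge\lambda_0$ for every other block. Then, for all constant delays and all bounded deterministic initial data of the linearized loop, $(x,y,p,\omega)\to0$ exponentially in mean square. The state $z$ converges in the same sense to a possibly random equilibrium of (1).*

*Proof.* Fix the filters and delays. For small $c'>0$, define
$$Q_u(t)=\mathbb E\sum_{0<t'\le t}e^{c't'}|\Delta u(t')|^2,$$
and define $Q_o(t)$ in the same way for the other coordinates. Both are finite for each $t$.

Apply the equality in (4) with this weight, and expand $f$ into its mean and its martingale convolutions. By the isometry, the coefficients of $Q_u$ and $Q_o$ are bounded by weighted squared norms of jump responses, divided by the rates. As $c'\downarrow0$, these norms converge to those in Lemma 5.2. For the response to a set-point jump, (3) and part (i) give
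$$\sum_i\lambda_i^{-1}\mathbb E\|\mathsf w*f_i\|_2^2\le\frac{\pi^2\eta}{2c_1\ell^2}\cdot\frac1{2\pi}\int V|\hat f_u|_\tau^2\,d\nu\le\frac{1+o(1)}{c_1\gamma}.$$

Choose $\kappa_1\in(1/(c_1\gamma),1)$. For small $\zeta$, and then small $c'$, we obtain
$$Q_u\le C_0+\kappa_1Q_u+C\ell^{-2}Q_o,\qquad Q_o\le C_0+\frac C{\lambda_0}(Q_u+Q_o).$$
Here $C_0$ is the contribution of the mean trajectory. It is finite because the initial data act as one jump plus an exponentially decaying input. It may depend on the filters and delays, but $C$ does not.

Take $\lambda_0=2C$. Then $Q_o\le2C_0+Q_u$. Once $\kappa_1+C\ell^{-2}<1$, both quantities are bounded uniformly in $t$.

The weighted form of (4) now gives $\mathbb E\int_0^\infty e^{c't}|g|^2<\infty$. Thus the drift integral and the martingale in $dz=g\,dt+dm$ both converge exponentially in mean square, and $z$ has a limit $z_\infty$. The isometry and Lemma 5.2 also give $\mathbb E\int(|x|^2+|f|^2)<\infty$, so $x_\infty=0$. By Section 3.2, $(y,p,\omega)$ then decays exponentially. Finally, $f$ is square integrable and converges to $-\tau^{-1}\Xi z_\infty$, so $\Xi z_\infty=0$. ∎

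The filtered rule allows any $\gamma<1$, so the constant in Theorem 4.1 is sharp. The two-sample rule works with any $c_1>5$. To leading order, the optimal rate does not depend on the topology, the inertias, the damping or the cost. The virtual angles and multipliers need only a bounded rate.

**Remark 5.1.** Suppose that $J$ is quadratic and that the inactive multipliers start at zero. Near the KKT point, the projected controller is then exactly linear. Since $C_0$ is quadratic in the initial data, the proof and Doob's inequality bound $\mathbb E\sup_t|z|^2$ by a multiple of their squared size. For fixed filters, delays and rates, the projected implementation therefore follows the convergent linear trajectory with probability tending to one as the disturbance tends to zero.

## 6. Periodic Sampling

We finally return to the clock of [1]. Consider a rule that reads $y$ and changes its state only at the times $t_k=k\varepsilon$. Let it be linear and time-invariant, apart from independent, identically distributed random choices.

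With the link open, its mean is a discrete-time system from $a(t_k)$ to $u(t_k)$. Denote its transfer matrix, evaluated at $e^{s\varepsilon}$, by $A^\varepsilon(s)$. We call a family of such rules *convergent* if $\varepsilon\to0$ and $A^\varepsilon\to A^0$ uniformly near $s=\mathrm j$. The RBC scheme of [1] is convergent for any block probabilities, since it has $A^\varepsilon(s)=A^0((e^{s\varepsilon}-1)/\varepsilon)$.

Here $A^0$ is analytic at $\mathrm j$, and $\|2A^0(\mathrm j)-I\|<1$. Indeed, take $W=1$ and $s=\mathrm j$ in (13). If the right side vanishes, then $x^e=0$. The multiplier rows then give $z^e=0$, and so $\hat a=0$. The same argument shows that $Z(\mathrm j)$ is invertible.

**Theorem 6.1 (Periodic clocks).** *Under Assumption 3.1, consider a convergent family with $\zeta^2/\varepsilon^3\to0$. For all sufficiently small $\varepsilon$, there are constant delays for which the mean loop has a characteristic root in $\mathbb C_+$. Hence a convergent family with no growing mode at any choice of delays satisfies $\liminf\zeta^{2/3}/\varepsilon>0$.*

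*Proof.* The held signal equal to $e^{st_k}$ on $[t_k,t_{k+1})$ has the expansion $\sum_m\Psi_me^{s_mt}$, where
$$s_m=s+\frac{2\pi\mathrm jm}\varepsilon,\qquad\Psi_m=\frac{1-e^{-s\varepsilon}}{s_m\varepsilon}.$$
Since $\hat a=2P(I+P)^{-1}\hat u$, the characteristic equation is
$$\det\Big(I-A^\varepsilon(s)\sum_m2\Psi_m\,P(s_m)\big(I+P(s_m)\big)^{-1}\Big)=0.$$
The filters make the series converge absolutely and locally uniformly in $\mathbb C_+$. By Hurwitz's theorem, it suffices to find an isolated root in the limit where the delays of all links except link $i$ tend to infinity.

Write the round-trip delay of link $i$ as $h=(n+\vartheta)\varepsilon$, with $n\in\mathbb N$ and $\vartheta\in[0,1)$. With $P_i=F\rho$ as in Section 4, put $p_m=P_i(s_m)$ and
$$\Phi(s,w)=\frac1{A^\varepsilon_{ii}(s)}-\sum_m\Psi_m\frac{2w_mp_m}{1+w_mp_m},\qquad w_m=we^{-2\pi\mathrm j(m+1)\vartheta}.$$
The limiting equation is $\Phi(s,e^{-s_{-1}h})=0$. We first find $\vartheta$ such that $\Phi(\mathrm j,\cdot)$ has a zero in the open unit disc.

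At $s=\mathrm j$ we have
$$\Psi_0\to1,\qquad\Psi_{-1}\sim-\frac\varepsilon{2\pi},\qquad|\Psi_m|\le\frac\varepsilon{|m|}\quad(m\ne0).$$
Also $|p_m|\le1$, $p_0\to\rho(\mathrm j)$, and $p_m\to1$ for each fixed $m\ne0$. By (2),
$$1-|p_{-1}|=O(\varepsilon^2+\zeta^2/\varepsilon^2)=o(\varepsilon).$$
Substitute $wp_{-1}=-1+\varepsilon\chi$ with $\chi\in\mathbb C_+$, and keep only the terms $m=0,-1$ of the sum. The resulting function converges, uniformly in $\vartheta$ and locally uniformly in $\chi$, to
$$Y_\vartheta-\frac1{\pi\chi},\qquad Y_\vartheta=\frac1{A^0_{ii}(\mathrm j)}-1+\frac{1+e^{-2\pi\mathrm j\vartheta}\rho(\mathrm j)}{1-e^{-2\pi\mathrm j\vartheta}\rho(\mathrm j)}.\tag{18}$$
Because $|2A^0_{ii}(\mathrm j)-1|<1$ and $|\rho(\mathrm j)|<1$, the zeros $1/(\pi Y_\vartheta)$ lie in a compact subset of $\mathbb C_+$. Choose a closed disc $\mathcal D\subset\mathbb C_+$ with this set in its interior. On $\partial\mathcal D$, the function (18) has modulus at least some $c_2>0$. For $\chi\in\mathcal D$ and small $\varepsilon$, we have $|w|\le1-c\varepsilon$.

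Next we bound the omitted terms. By the geometric series, those with $|m|>m_0$ have a sum bounded on $\mathcal D$ by
$$B(\vartheta)=2\sum_{k\ge1}(1-c\varepsilon)^k\Big|\sum_{|m|>m_0}\Psi_mp_m^ke^{-2\pi\mathrm jk(m+1)\vartheta}\Big|.$$
Parseval's identity gives $\|B\|_{L^2(0,1)}\le Cm_0^{-1/2}$. Fix $m_0$, independently of $\varepsilon$, so that $B<c_2/2$ outside a set of measure $1/2$.

Outside a further set of measure at most $1/5$, every $(m+1)\vartheta$ with $|m|\le m_0$ and $m\ne-1$ has distance at least $1/(20m_0)$ from $\mathbb Z$. Choose $\vartheta$ outside both sets. The finitely many remaining terms then have denominators bounded away from zero, so their sum is $O(\varepsilon)$. Rouché's theorem gives an isolated zero $w_*$ of $\Phi(\mathrm j,\cdot)$ with $0<|w_*|<1$.

Finally, fix $\varepsilon$, the filters and $\vartheta$. Let $n\to\infty$ along a subsequence on which $e^{-s_{-1}h}$, evaluated at $s=\mathrm j$, tends to some $w_\infty$ of modulus one. With $s=\mathrm j+\chi'/h$, the characteristic function converges to $\Phi(\mathrm j,w_\infty e^{-\chi'})$, locally uniformly for $\chi'\in\mathbb C_+$. This limit has an isolated zero with $\operatorname{Re}\chi'=-\log|w_*|>0$. Hurwitz's theorem gives the required root for large $n$. ∎

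The growing mode comes from the alias just below the sampling frequency. It is forced by the controller's response at one low frequency, so a higher-order integration scheme cannot remove it.

## 7. Conclusion

For the linearized scattering loop with independent link delays, we determined the asymptotically least update rate among consistent linear Poisson rules. It is $8\log^2(1/\zeta)/(9\pi^2\eta\tau_i)$ at generator $i$. Plain block increments and periodic sampling each force a polynomial rate. Poisson timing with one extra gradient evaluation at a random lag already gives the optimal order.

The results are asymptotic in $\zeta$, and we have not tested them numerically. They leave open nonlinear rules, rules that know the delays, nonzero computation time, and the lower bound when several generators share a common delay.
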